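# Unique Determination of Exponential Sums from Lines in Few Directions

Claude

*Autonomous unpublished manuscript*

**Abstract**

A bivariate exponential sum of order $M$ is determined by its restrictions to $M+1$ pairwise non-parallel lines. We ask how many lines are needed if parallel lines are admitted, but at most $D$ directions may be used. For large $M$, the optimal number is $M^{(1-(\log M)^{-\Theta(1/D)})/2}$ if $4\le D\le\log\log M$. It is $D\,r^{\Theta(r)}$, where $r=(\log M)/D$, if $\log\log M\le D\le c_0\log M$. All constants here are absolute. The lower bounds hold for every arrangement of lines, and the upper bounds are attained for almost all directions and offsets. In particular, a power saving over $\sqrt M$ first becomes possible with about $\log\log M$ directions. For a fixed set of at least three directions, the optimal number is $\sqrt M\exp(-\Theta((\log M)^{\tau/(\tau+1)}))$ if their cross-ratios have transcendence degree $\tau\ge1$, and $\Theta(\sqrt M)$ otherwise. All results concern uniqueness from exact data.

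*Key words and phrases:* Bivariate exponential sums, sampling along lines, discrete tomography, entropy, sums of dilates

*AMS Mathematics Subject Classification:* 65T40, 94A20, 52C10, 11B30

## 1 Introduction

Signals with a sparse spectrum are commonly described by exponential sums. In one variable, Prony's method recovers $M$ terms from $2M$ equidistant samples. In two variables, the sum has the form

$$f(\mathbf x)=\sum_{j=1}^M c_je^{i\mathbf y_j\cdot\mathbf x}\qquad\text{for }\mathbf x\in\mathbb R^2,\tag{1}$$

with distinct frequency vectors $\mathbf y_j\in\mathbb R^2$ and non-zero complex coefficients $c_j$. The number $M$ is the *order* of $f$.

The methods in [8, 9] reduce (1) to univariate problems along lines. Diederichs and Iske [2] proved that any $M+1$ pairwise non-parallel lines determine $f$, even if coefficients cancel in the projections. They also showed that no finite set of lines works for all $M$. They left open whether $M+1$ remains sharp when the lines can be chosen freely.

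Two ways of saving lines are known. The first uses many generic directions. Matoušek, Přívětivý and Škovroň [7] showed that $O(\log M\log\log M)$ generic projections determine every set of $M$ points, and that logarithmically many are necessary. The second uses parallel lines. For frequencies on the torus, the hyperbolic cross is a sufficient sampling set [3, 10], and it is covered by $O(\sqrt M)$ horizontal and vertical lines. To our knowledge, the range between these two extremes has not been studied.

This paper describes that range. Let $L_D(M)$ be the least number of lines, in at most $D$ directions, that determine all sums of order at most $M$. For large $M$, we prove

$$L_D(M)=\begin{cases}M^{\frac12\left(1-(\log M)^{-\Theta(1/D)}\right)}&\text{for }4\le D\le\log\log M,\\[1mm] D\left(\frac{\log M}{D}\right)^{\Theta\left(\frac{\log M}{D}\right)}&\text{for }\log\log M\le D\le c_0\log M,\end{cases}$$

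where $c_0>0$ and the implied constants are absolute. Hence $o(\log\log M)$ directions require $M^{1/2-o(1)}$ lines, however the lines are placed. For a fixed set of directions, we show that the saving over $\sqrt M$ depends on the transcendence degree of their cross-ratios.

The proofs connect the problem with sums of dilates. Conlon and Lim [1] proved that $|A+tA|\ge e^{c\sqrt{\log|A|}}|A|$ for finite $A\subset\mathbb R$ and transcendental $t$. This matches a construction of Konyagin and Łaba [5], on which our examples are modelled. For few directions we need an entropy version of the bound in [1], uniform in the number of dilates. For many directions we need a different inequality, Theorem 4.4. It extends the estimate of [7] from lines containing two points to lines containing $n$ points, and it has the optimal order.

Section 2 translates the problem into one about finite point sets. In Section 3, we construct short sums that vanish on given lines. Section 4 contains the two entropy estimates. The main theorems follow in Section 5, and Section 6 gives an example.

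Throughout, logarithms are natural and $\mu=\log M$. Vectors in the plane are printed in bold, and $|m|$ is the sum of the entries of $m\in\mathbb N_0^k$. All random variables take finitely many values. We write $H$ for entropy, $I$ for mutual information, and $\operatorname{ent}(x)=-x\log x-(1-x)\log(1-x)$.

## 2 Projection of Frequency Vectors onto Parallel Lines

Let $\ell_{\mathbf v,b}=\{\lambda\mathbf v+b\boldsymbol\eta:\lambda\in\mathbb R\}$, where $\boldsymbol\eta$ is a unit vector orthogonal to $\mathbf v\neq0$. We call $\mathbf v$ the *direction* and $b$ the *offset* of the line. A sum $f$ with frequencies in a finite set $X$ vanishes on $\ell_{\mathbf v,b}$ if and only if

$$\sum_{\mathbf y\in X,\ \mathbf v\cdot\mathbf y=x}c_{\mathbf y}e^{ib\mathbf y\cdot\boldsymbol\eta}=0\qquad\text{for all }x\in\mathbf v\cdot X.\tag{2}$$

A set of lines determines all sums of order at most $M$ if and only if no non-zero sum of order at most $2M$ vanishes on all of them. For a finite set $\mathcal V$ of directions, let $L_{\mathcal V}(M)$ be the least number of lines with directions in $\mathcal V$ that have this property. Thus $L_D(M)$ is the minimum of $L_{\mathcal V}(M)$ over $|\mathcal V|\le D$, and it is non-increasing in $D$.

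These numbers are invariant under linear changes of coordinates. Any $D\ge3$ pairwise non-parallel directions can therefore be brought into the form

$$(1,0),\quad(0,1),\quad(-t_0,1),\quad(-t_1,1),\ \dots,\ (-t_{D-3},1),\qquad t_0=1.\tag{3}$$

The numbers $t_1,\dots,t_{D-3}$ are cross-ratios of the directions. We let $\tau(\mathcal V)$ be the transcendence degree of the field that they generate over $\mathbb Q$. For almost all $\mathcal V$ it equals $D-3$.

**Lemma 2.1.** *Let $X\subset\mathbb R^2$ be finite, and consider $L$ lines whose directions $\mathbf v$ satisfy $|\mathbf v\cdot X|\le K$. If $LK<|X|$, then a non-zero sum of order at most $|X|$ vanishes on all the lines. Its frequencies can be chosen arbitrarily small.*

*Proof.* The conditions (2) are at most $LK$ homogeneous linear equations in $|X|$ unknowns. The same count applies to every dilate of $X$. $\square$

We say that a non-empty finite set $X$ is *$n$-rich* for $\mathbf v$ if every value of $\mathbf y\mapsto\mathbf v\cdot\mathbf y$ on $X$ is taken at least $n$ times.

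**Lemma 2.2.** *For almost every $(b_1,\dots,b_{3n})\in\mathbb R^{3n}$, the following holds. If a non-zero sum vanishes on $\ell_{\mathbf v,b_1},\dots,\ell_{\mathbf v,b_{3n}}$, then its frequency set is $n$-rich for $\mathbf v$.*

*Proof.* As a function of $b$, the left side of (2) is a univariate exponential sum with distinct frequencies. So it suffices to show that the tuples of zeros of univariate sums of order $q<n$ form a null set.

Such sums $g_\theta$ are parametrized by an open subset of $\mathbb R^{3q}$. If $g_\theta(b_l)=0$, then $b_l$ is a simple zero of a function $G_l(\theta,\cdot)$ that is the real or imaginary part of some derivative of $g_\theta$. There are countably many choices for $G_1,\dots,G_{3n}$. For each choice, the conditions $G_l(\theta,b_l)=0$ and $\partial_bG_l(\theta,b_l)\ne0$ define a manifold of dimension $3q<3n$. Its projection to $\mathbb R^{3n}$ is a null set. $\square$

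## 3 Construction of Sums Vanishing on Given Lines

The first construction applies to arbitrary directions.

**Lemma 3.1.** *Let $0<\varepsilon\le1/10$ and $\log\Lambda\ge\varepsilon^{-9D}$. For any set of at most $\Lambda$ lines in at most $D$ directions, there is a non-zero sum of order at most $\Lambda^{2+5\varepsilon}$ that vanishes on all of them.*

*Proof.* Choose coordinates in which the directions are among $(-t_1,1),\dots,(-t_D,1)$. No assumption is made on the real numbers $t_j$. For $p\in\mathbb N_0$, let

$$A_p=\Big\{\sum_{m\in\mathbb N_0^D}c_mt^m:\ c_m\in\mathbb Z,\ |c_m|\le2^{p-|m|}\Big\}\subset\mathbb R,\qquad\rho(p)=\log|A_p|.$$

Then $A_p-t_jA_p\subset A_{p+2}$ for all $j$. Moreover, $\rho(0)=\log3$, and counting the coefficient vectors gives $\rho(p)\le\binom{p+D+1}{D+1}\log3$.

Let $u=\lceil\varepsilon^{-2}\rceil$ and $p^*=2u(D+1)$. Since $\varepsilon\le 1/10$, we have

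$$\frac{\rho(p^*)}{\rho(0)}\le\big(e(2u+1)\big)^{D+1}\le(6\varepsilon^{-2})^{D+1}<(1+\varepsilon)^{u(D+1)}.$$

Hence some $p<p^*$ satisfies $\rho(p+2)\le(1+\varepsilon)\rho(p)$. For this $p$ we also have $\rho(p)\le\varepsilon^{-4(D+1)}\le\varepsilon\log\Lambda$.

Let $q$ be the least integer with $q(1-\varepsilon)\rho(p)>\log\Lambda$. Choose reals $\theta_1,\dots,\theta_q$ that are linearly independent over $\mathbb Q(t_1,\dots,t_D)$, and put

$$A=\theta_1A_p+\dots+\theta_qA_p,\qquad X=A\times A.$$

Then $\log|X|=2q\rho(p)$, and each of the $D$ projections of $X$ has at most $e^{q(1+\varepsilon)\rho(p)}$ elements. So Lemma 2.1 applies. Finally,

$$2q\rho(p)\le\Big(\frac2{1-\varepsilon}+2\varepsilon\Big)\log\Lambda\le(2+5\varepsilon)\log\Lambda.\qquad\square$$

For many directions, we multiply several of these sums.

**Lemma 3.2.** *Let $r=\mu/D$ exceed a sufficiently large absolute constant, and let $D\ge\log r$. For any set of at most $D\,r^{r/2000}$ lines in at most $D$ directions, there is a non-zero sum of order at most $M$ that vanishes on all of them.*

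*Proof.* Put $h=(r\log r)/2000$ and $D'=\lfloor(\log r)/100\rfloor$. Split the directions into $g=\lceil D/D'\rceil\le400D/\log r$ groups of size at most $D'$. Let $L_l$ be the number of lines in group $l$.

Since $10^{9D'}\le r^{0.21}\le h$, Lemma 3.1 applies to group $l$ with $\varepsilon=1/10$ and $\Lambda=L_l+e^h$. The product of the resulting sums is non-zero and vanishes on all lines. By concavity, the logarithm of its order is at most

$$\frac52\sum_{l=1}^g\log(L_l+e^h)\le\frac52\,g\big(h+\log(1+D')\big)\le5gh\le\mu.\qquad\square$$

For fixed directions, the sets $A_p$ can be adapted to the cross-ratios.

**Lemma 3.3.** *Let $\mathcal V$ be a set of at least three directions and $\tau=\tau(\mathcal V)$. There is $C=C(\mathcal V)$ such that $L_{\mathcal V}(M)\ge\sqrt M\exp(-C\mu^{\tau/(\tau+1)})$ for large $M$.*

*Proof.* We use the form (3), and all constants may depend on $\mathcal V$. Let $s=(s_1,\dots,s_\tau)$ be a transcendence basis of $\mathbb Q(t_1,\dots,t_{D-3})$. Let $\omega_1,\dots,\omega_q$ be a basis of this field over $\mathbb Q(s)$. Choose $0\ne g\in\mathbb Z[s]$ such that every $gt_j\omega_l$ lies in $\sum_{l'}\mathbb Z[s]\omega_{l'}$. Now let

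$$A_p=\Big\{\sum_{l=1}^q\sum_{m\in\mathbb N_0^\tau}c_{l,m}s^m\omega_l:\ c_{l,m}\in\mathbb Z,\ |c_{l,m}|\le2^{p-|m|}\Big\}.$$

There is $p_0$, independent of $p$, such that $gA_p$ and all sets $A_p-gt_jA_p$ lie in $A_{p+p_0}$. Hence every projection of $X=(gA_p)\times A_p$ in a direction of $\mathcal V$ has at most $|A_{p+p_0}|$ elements.

The coefficients $c_{l,m}$ are unique, so that

$$\rho(p):=\log|A_p|=q\sum_{|m|\le p}\log(2^{p-|m|+1}+1).$$

Thus $\rho(p)\ge cp^{\tau+1}$ and $\rho(p+1)-\rho(p)=O(p^\tau)$. Take the largest $p$ with $2\rho(p)\le\mu$. Then $|X|\le M$ and

$$\log\frac{|X|}{|A_{p+p_0}|}=2\rho(p)-\rho(p+p_0)\ge\frac\mu2-O(\mu^{\tau/(\tau+1)}).$$

Lemma 2.1 completes the proof. $\square$

We remark that the sums in all three lemmas can be chosen with arbitrarily small frequencies.

## 4 The Size of Rich Frequency Sets

In this section, $t_1,\dots,t_k$ are algebraically independent reals, where $k\ge1$ and $t_0=1$. Moreover, $n\ge2$ and $h=\log n$.

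Let $X$ be $n$-rich for some of the directions $(1,0)$, $(0,1)$, $(-t_j,1)$. Choose a $\mathbb Q(t)$-linear map $\mathbb R\to\mathbb Q(t)$ that is injective on the coordinates of the points of $X$. Apply it to both coordinates and clear denominators. This preserves $|X|$ and the richness. We may therefore assume $X\subset\mathbb Q[t]^2$.

We order $\mathbb Z^k$ lexicographically and write $U_m$ for the coefficient of $t^m$ in a polynomial $U$. We write $U_{<m}$ for the family of all earlier coefficients. The unit vectors are $e_1,\dots,e_k$, and $e_0=0$.

For independent $Z,W$, the Ruzsa distance is $d(Z,W)=H(Z-W)-\frac12H(Z)-\frac12H(W)$. We use the following result of Green, Manners and Tao [4, Proposition 1.3]. There is an absolute constant $\varepsilon_0>0$ such that, whenever $d(Z,W)\le\varepsilon_0$, both $Z$ and $W$ have distance at most $12\,d(Z,W)$ from the uniform distribution on a finite subgroup. In $\mathbb Q$ this subgroup is trivial. So rational $Z,W$ satisfy

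$$d(Z,W)\ge c'\min\{1,\max\{H(Z),H(W)\}\},\qquad c'=\min\{\varepsilon_0,1/24\}.\tag{4}$$

For $k=1$, the next lemma is an entropy analogue of the theorem in [1].

**Lemma 4.1.** *Let $U,V$ be independent random elements of $\mathbb Q[t]$ with $H(U)\ge h$. Put $d_j=d(V,t_jU)$ and $\delta=d_0+(d_1+\dots+d_k)/k$. Then $\delta\ge c\,h^{k/(k+1)}$, where $c>0$ is absolute.*

*Proof.* Let $u(m)=H(U_m|U_{<m})$ and $v(m)=H(V_m|V_{<m})$. By the chain rule and independence,

$$H(V-t_jU)\ge\sum_mH(V_m-U_{m-e_j}\mid V_{<m},U_{<m-e_j})\ge\sum_m\max\{v(m),u(m-e_j)\}.\tag{5}$$

Hence $\sum_m|v(m)-u(m-e_j)|\le2d_j$, and so

$$\sum_m|u(m)-u(m-e_j)|\le2(d_0+d_j).\tag{6}$$

Next, fix $m$ and condition on the values of $U_{<m}$ and $V_{<m}$. Let $\xi$ and $\zeta$ be the entropies of the conditional laws of $U_m$ and $V_m$, and let $g_m$ be their Ruzsa distance. The variables $\xi,\zeta$ are independent, $\mathbb E\xi=u(m)$, and $g_m\ge|\xi-\zeta|/2$. The first inequality in (5), with $j=0$, gives $\sum_m\mathbb Eg_m\le d_0$.

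If $\mathbb P(\zeta>1)\ge1/2$, then $\mathbb Eg_m\ge c'/2$ by (4). Otherwise, independence gives $\mathbb E(\xi-1)_+\le4\,\mathbb Eg_m$, while (4) gives $\mathbb E\min\{1,\xi\}\le\mathbb Eg_m/c'$. In both cases, $\min\{1,u(m)\}\le C_0\mathbb Eg_m$ with $C_0=4+2/c'$. Therefore,

$$\sigma:=\sum_m\min\{1,u(m)\}\le C_0\delta.$$

Now consider $E=\{(m,z)\in\mathbb Z^k\times\mathbb R:1<z\le u(m)\}$. By the Loomis–Whitney inequality [6], the $k$-th power of its measure is at most the product of the measures of its $k+1$ coordinate projections. The projection along $z$ has measure at most $\sigma$. By (6), the projection along $e_j$ has measure at most $d_0+d_j$. So the measure of $E$ is at most $\sigma^{1/k}\delta$, by the inequality of arithmetic and geometric means. We obtain

$$h\le\sum_mu(m)\le C_0\delta+(C_0\delta)^{1+1/k}.$$

As $h\ge\log2$, this implies $C_0\delta\ge h^{k/(k+1)}/4$. $\square$

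**Theorem 4.2.** *If $X$ is $n$-rich for the directions $(1,0)$, $(0,1)$ and $(-t_j,1)$, $0\le j\le k$, then*

$$\log|X|\ge2h+c_1h^{k/(k+1)},$$

*where $c_1>0$ is absolute.*

*Proof.* We follow the entropy form of the Balog–Szemerédi–Gowers argument [11]. Write $\log|X|=2h+E$, and let $P=(U',V')$ be uniform on $X$. Given $P$, choose $U$ and $V$ independently and uniformly subject to $(U,V')\in X$ and $(U',V)\in X$. These two points are again uniform on $X$. For every value of $P$, both $U$ and $V$ have conditional entropy at least $h$. Hence $H(P,U,V)\ge4h+E$.

Each of the given projections of $X$ has at most $|X|/n=e^{h+E}$ elements. The difference $V-t_jU$ is determined by the pair $(U,V)$. It is also determined by the triple

$$(V-t_jU',\ V'-t_jU',\ V'-t_jU).$$

The pair and the triple together determine $(P,U,V)$. Submodularity of entropy therefore gives

$$H(V-t_jU)\le2(h+E)+3(h+E)-(4h+E)=h+4E.$$

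It follows that the distance $d(V,t_jU)$, conditioned on the value of $P$, has mean at most $4E$ for each $j$. Hence some value of $P$ gives $\delta\le8E$ in Lemma 4.1. $\square$

Theorem 4.2 never gives more than a constant multiple of $h$. For a bound that grows with $k$, we use the function

$$\gamma(a,b)=(a+b)\log(a+b)-a\log a-b\log b=\int_0^a\!\!\int_0^b\frac{dx\,dy}{x+y}.$$

It is symmetric, and it is increasing and concave in each variable. For $0<a\le b$, we have $\gamma(a,b)\ge a$ and $\gamma(a,b)\ge a\log(b/a)$. We put $\gamma_\kappa(a,b)=\gamma(\min\{a,\kappa\},\min\{b,\kappa\})$. In what follows, $p(Z)$ and $p(W|Z)$ denote the probability and the conditional probability of the observed value.

**Lemma 4.3.** *Let $\kappa\ge1$, and let $Z,W$ take values in an abelian group. Let $F$ be a random variable that determines $W-Z$, and suppose that each value of $F$ is compatible with at most $e^\kappa$ values of $Z$. Put $a=-\log p(Z)$ and $b=-\log p(W|Z)$. Then*

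$$H(Z|F)\le22\,\mathbb E\gamma_\kappa(a,b)+91\,I(Z;W).$$

*Proof.* Write $\Gamma=\mathbb E\gamma_\kappa(a,b)$ and $I=I(Z;W)$. Let $z_0,w_0$ be most likely values of $Z,W$. Let $A,B$ be the indicators of $Z\ne z_0$ and $W\ne w_0$, with means $\varepsilon,\delta$. We may assume $\varepsilon,\delta>0$, since otherwise $F$ determines $Z$. We estimate the two terms in

$$H(Z|F)\le H(A,B|F)+H(Z|A,B,F).$$

*Step 1: $\gamma(\varepsilon,\delta)\le4\Gamma+12I$.* Let $S$ be a uniformly random set of values of $W$. The mean of $\mathbb P(W\in S)\,\mathbb P(W\notin S)$ is $\frac14(1-\sum_w\mathbb P(W=w)^2)\ge\delta/4$. Fix a set $S$ for which this product is at least $\delta/4$, and put $\theta=\mathbb P(W\in S|Z)$.

Let $\psi(x)=\gamma(\varepsilon,x(1-x))$. Since $\partial_y\gamma(\varepsilon,y)\le1/y$ and $\partial_y^2\gamma(\varepsilon,y)\ge-1/y$, we have

$$\psi''(x)\ge-\frac3{x(1-x)}=3\operatorname{ent}''(x).$$

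Jensen's inequality for the convex function $\psi-3\operatorname{ent}$ gives

$$\psi(\mathbb E\theta)\le\mathbb E\psi(\theta)+3\big(\operatorname{ent}(\mathbb E\theta)-\mathbb E\operatorname{ent}(\theta)\big)\le\mathbb E\psi(\theta)+3I.$$

Now $a\ge1-p(Z)\ge\varepsilon$ and $b\ge1-p(W|Z)\ge\theta(1-\theta)$, so that $\mathbb E\psi(\theta)\le\Gamma$. Finally, $\psi(\mathbb E\theta)\ge\gamma(\varepsilon,\delta)/4$ by concavity of $\gamma(\varepsilon,\cdot)$.

*Step 2: $H(A,B|F)\le I+4\gamma(\varepsilon,\delta)$.* Let $\nu=\mathbb P(A=B=1)$. On the event $AB=0$, we have $A=B=0$ exactly if $W-Z=w_0-z_0$. Hence

$$H(A,B|F)\le\operatorname{ent}(\nu)+\gamma(\varepsilon-\nu,\delta-\nu)\le\operatorname{ent}(\nu)+\gamma(\varepsilon,\delta).$$

Furthermore,

$$\operatorname{ent}(\nu)\le\nu\log\frac e\nu=\Big(\nu\log\frac\nu{\varepsilon\delta}-\nu\Big)+\nu\log\frac{e^2\varepsilon\delta}{\nu^2}.$$

The bracket is at most $I(A;B)\le I$. Indeed, $I(A;B)$ is a sum of non-negative terms $x\log(x/y)-x+y$, one of which has $(x,y)=(\nu,\varepsilon\delta)$. The last term of the display increases for $\nu\le\min\{\varepsilon,\delta\}$. At that endpoint it is at most $3\gamma(\varepsilon,\delta)$.

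*Step 3: $H(Z|A,B,F)\le6\Gamma+42I$.* If $AB=0$, then $A,B,F$ determine $Z$. For $AB=1$, we bound the entropy by the cross-entropy against the average of three distributions. These are the law of $Z$, the law of $W$ shifted by the known difference, and the uniform law on the compatible values. With $b_0=-\log p(W)$, this gives

$$H(Z|A,B,F)\le\mathbb E\big[AB(\log3+\min\{a,b_0,\kappa\})\big]\le3\,\mathbb E\big[AB\min\{a,b_0,\kappa\}\big].$$

Here we used that $a,b_0\ge\log2$ if $AB=1$.

Let $s=b_0-b$ and $R=s-1+e^{-s}\ge0$. Then $\mathbb ER\le I$, because $\mathbb Es=I$ and $\mathbb Ee^{-s}\le1$. If $B=1$ and $b<b_0/2$, then $s>b_0/2\ge\frac12\log2$, and so $b_0<2s\le14R$. On the event $AB=1$, we therefore always have

$$\min\{a,b_0,\kappa\}\le2\min\{a,b,\kappa\}+14R\le2\gamma_\kappa(a,b)+14R.$$

This proves Step 3. The three steps together give the claim. $\square$

**Theorem 4.4.** *If $X$ is $n$-rich for the directions $(-t_j,1)$, $1\le j\le k$, then*

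$$\log|X|\ge c_2\,\frac{kh}{\log(2+h)},$$

*where $c_2>0$ is absolute.*

*Proof.* Let $P=(U,V)$ be uniform on $X$, and put $\kappa=\log(2n)$. We expand $P$ in one variable after the other, and we show that each variable uses up an amount of order $h$ from two bounded quantities.

For $0\le j\le k$ and $\beta\in\mathbb Z^j$, let $P_\beta=(U_\beta,V_\beta)$ be the coefficient of $t_1^{\beta_1}\cdots t_j^{\beta_j}$ in $P$. It is a pair of polynomials in the remaining variables. In the lexicographic order on $\mathbb Z^j$, $j\ge1$, the successor of $\beta$ is $\beta+e_j$. Put $a_\beta=-\log p(P_\beta|P_{<\beta})$. Only finitely many of these variables are non-zero, and

$$\sum_{\beta\in\mathbb Z^j}a_\beta=\log|X|,\qquad a_\alpha=\sum_{l\in\mathbb Z}a_{(\alpha,l)}\quad\text{for }\alpha\in\mathbb Z^{j-1}.$$

With $\varphi(a)=a\log(1+\kappa/a)$ and $\varphi(0)=0$, define

$$\Phi_j=\mathbb E\sum_{\beta\in\mathbb Z^j}\varphi(a_\beta),\qquad\Psi_j=\sum_{\beta\in\mathbb Z^j}H(V_\beta|P_{<\beta}).$$

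Clearly, $\Phi_0\ge0$, $\Psi_k\ge0$ and $\Psi_0\le\log|X|$. Moreover,

$$\Phi_k\le(\log(1+\kappa)+2)\log|X|.\tag{7}$$

To see this, note that $\varphi(a)\le a\log(1+\kappa)+a\log_+(1/a)$. Given $P_{<\beta}$, at most two values of $P_\beta$ have $a_\beta<1$. Such a value, of conditional probability $1-\varepsilon$, contributes at most $\varepsilon\log(1/\varepsilon)$ to the conditional mean of the second term. This is at most the entropy of the conditional law of $P_\beta$. Summation over $\beta$ gives (7).

Now fix $1\le j\le k$. Since $-\varphi''(x)=\kappa^2/(x(x+\kappa)^2)\ge1/(9x)$ for $0<x\le2\kappa$, we have

$$\varphi(a)+\varphi(b)-\varphi(a+b)=\int_0^a\!\!\int_0^b-\varphi''(x+y)\,dx\,dy\ge\tfrac19\gamma_\kappa(a,b).$$

For each $\alpha\in\mathbb Z^{j-1}$, group the terms $a_{(\alpha,l)}$ into consecutive pairs, and use the subadditivity of $\varphi$. Averaging over the two possible pairings gives

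$$\sum_{\beta\in\mathbb Z^j}\mathbb E\gamma_\kappa(a_\beta,a_{\beta+e_j})\le18(\Phi_j-\Phi_{j-1}).\tag{8}$$

For $\beta=(\alpha,l)\in\mathbb Z^j$, put

$$Z_\beta=U_\beta,\qquad W_\beta=V_{\beta+e_j},\qquad G_\beta=(U_{<\beta},V_{\le\beta}).$$

Then $(G_\beta,Z_\beta)=P_{\le\beta}$, and so

$$-\log p(Z_\beta|G_\beta)\le a_\beta,\qquad-\log p(W_\beta|Z_\beta,G_\beta)\le a_{\beta+e_j}.\tag{9}$$

Since conditioning reduces entropy,

$$I(Z_\beta;W_\beta|G_\beta)\le H\big(V_{(\alpha,l+1)}\mid P_{<\alpha},(V_{(\alpha,l')})_{l'\le l}\big)-H(V_{\beta+e_j}|P_{<\beta+e_j}).$$

Summing over $\alpha$ and $l$, we obtain by the chain rule

$$\sum_{\beta\in\mathbb Z^j}I(Z_\beta;W_\beta|G_\beta)\le\Psi_{j-1}-\Psi_j.\tag{10}$$

Finally, split each level set of $(U,V)\mapsto V-t_jU$ in $X$ into blocks of at least $n$ and fewer than $2n$ points. Let $F$ be the block containing $P$. Then $F$ determines $V-t_jU$, and hence also $W_\beta-Z_\beta$. Furthermore, $F$ and $U_{<\beta}$ together determine $G_\beta$. Therefore,

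$$h\le H(P|F)=H(U|F)=\sum_{\beta\in\mathbb Z^j}H(Z_\beta|F,G_\beta).$$

We apply Lemma 4.3 conditionally on $G_\beta$. By (8), (9) and (10),

$$h\le396(\Phi_j-\Phi_{j-1})+91(\Psi_{j-1}-\Psi_j).$$

Summation over $j$ and (7) give $kh\le(396\log(1+\kappa)+883)\log|X|$. As $\kappa\le2h$, the theorem follows. $\square$

The symmetric difference of two distinct point sets with equal projections is $2$-rich. So the case $n=2$ of Theorem 4.4 improves the bound $2^{\Omega(k/\log k)}$ of [7] to $2^{\Omega(k)}$.

## 5 Sampling along Lines in Few Directions

We can now prove the main result.

**Theorem 5.1.** *There are absolute constants $c_0,c,C,M_0>0$ such that the following holds for $M\ge M_0$, where $\mu=\log M$.*

*(a) If $4\le D\le\log\mu$, then*

$$M^{(1-\mu^{-c/D})/2}\le L_D(M)\le M^{(1-\mu^{-C/D})/2}.$$

*(b) If $\log\mu\le D\le c_0\mu$ and $r=\mu/D$, then*

$$D\,r^{cr}\le L_D(M)\le D\,r^{Cr}.$$

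*The upper bounds are attained for every set of $D$ directions with $\tau=D-3$, using equally many lines in each direction and almost any offsets.*

*Proof.* We begin with the lower bounds. In (b), the bound is Lemma 3.2, provided that $c_0$ is small and $c\le1/2000$.

For (a), let $x=(\log\mu)/D$. If $x\ge24$, apply Lemma 3.1 with $\varepsilon=e^{-x/10}$ and $\Lambda=M^{1/(2+5\varepsilon)}$. This is allowed, since $\varepsilon\le1/10$ and $\log\Lambda\ge0.4\mu\ge\mu^{0.9}=\varepsilon^{-9D}$. We obtain

$$L_D(M)>\Lambda\ge M^{(1-5\varepsilon/2)/2},\qquad\text{where}\quad5\varepsilon/2\le e^{-x/20}=\mu^{-1/(20D)}.$$

If $x<24$, then Lemma 3.2 with $\lceil\log\mu\rceil$ directions gives $L_D(M)\ge M^{1/4000}$. This suffices for $c\le1/48000$, because $(1-e^{-cx})/2\le12c$.

For the upper bounds, take directions (3) with algebraically independent $t_1,\dots,t_k$, where $k=D-3$. In each direction, take $3n$ lines as in Lemma 2.2. The frequency set $X$ of a non-zero sum vanishing on these $3nD$ lines is $n$-rich for all directions. It remains to choose $n$ so that this forces $|X|>2M$.

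In (a), put $c_3=\min\{c_1/8,1/2\}$, $\beta=c_3\mu^{-1/(D-2)}$ and $n=\lceil M^{(1-\beta)/2}\rceil$. Then $h\ge\mu/4$ and $\beta\mu\ge c_3\sqrt\mu$. Theorem 4.2 gives

$$\log|X|\ge(1-\beta)\mu+\frac{c_1}4\mu^{1-1/(D-2)}\ge(1+\beta)\mu>\log(2M).$$

For large $M$, we have $3nD\le M^{(1-\beta/2)/2}$. Moreover, $\beta/2\ge\frac12c_3\mu^{-2/D}\ge\mu^{-C/D}$ for large $C$, since $\mu^{1/D}\ge e$.

In (b), put $K=16/c_2$ and $n=\lceil r^{Kr}\rceil$. If $c_0$ is small, then $\log(2+h)\le2\log r$ and $3n\le r^{2Kr}$. Since $k\ge D/4$, Theorem 4.4 gives

$$\log|X|\ge c_2KDr/8=2\mu>\log(2M).\qquad\square$$

We remark that further directions gain only a constant factor. For $D\ge c_0\mu$, part (b) gives $L_D(M)=O(\log M)$. On the other hand, a product of $L$ binomials, each vanishing on one line, shows that $L_D(M)>\log_2(2M)$. This is the convolution construction of [2, Lemma 2.2].

For fixed directions, we obtain a finer statement.

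**Theorem 5.2.** *Let $\mathcal V$ be a fixed set of at least three directions, and let $\tau=\tau(\mathcal V)$. If $\tau=0$, then $L_{\mathcal V}(M)=\Theta(\sqrt M)$. If $\tau\ge1$, then*

$$L_{\mathcal V}(M)=\sqrt M\,\exp\!\big(-\Theta((\log M)^{\tau/(\tau+1)})\big)$$

*as $M\to\infty$. The implied constants depend on $\mathcal V$.*

*Proof.* The lower bounds are given by Lemma 3.3. For the upper bounds, we again use Lemma 2.2.

A set that is $n$-rich for two directions has at least $n^2$ points. Taking $n=\lfloor\sqrt{2M}\rfloor+1$ settles the case $\tau=0$.

For $\tau\ge1$, use the first three directions in (3) and $\tau$ further ones whose cross-ratios are algebraically independent. Put $\theta=\tau/(\tau+1)$ and $n=\lceil\sqrt M\exp(-c_1\mu^\theta/16)\rceil$. For large $M$ we have $h\ge\mu/4$, and Theorem 4.2 gives $\log|X|\ge\mu+c_1\mu^\theta/8>\log(2M)$. Hence $3n(\tau+3)$ lines suffice. $\square$

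Both theorems carry over to the finite sampling sets of [2, Corollary 3.1].

**Corollary 5.3.** *Restrict attention to sums whose frequencies satisfy $\|\mathbf y\|_2<\pi$, and sample each line at $2M$ consecutive points with step size one. Then the least number of lines needed for uniqueness among sums of order at most $M$ obeys the bounds of Theorems 5.1 and 5.2, under the same assumptions.*

*Proof.* The sums constructed in Section 3 have arbitrarily small frequencies and vanish on entire lines. So the lower bounds persist.

Conversely, restrict the difference of two such sums to a line, parametrized by arc length. This is a univariate sum of order at most $2M$ with frequencies in $(-\pi,\pi)$. Its sampling matrix is a Vandermonde matrix with distinct nodes. Hence it vanishes identically if it vanishes at the samples. $\square$

In the setting of Corollary 5.3, the same Vandermonde argument shows that the offsets in Lemma 2.2 may be replaced by $0,1,\dots,n-2$.

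## 6 Example

Consider the four directions

$$(1,0),\qquad(0,1),\qquad(-1,1),\qquad(-t,1).$$

If $t$ is algebraic, for instance $t=\sqrt2$, then $\Theta(\sqrt M)$ lines are necessary and sufficient. Up to a constant factor, this is no better than using horizontal and vertical lines only. If $t=\pi$, then the optimal number is

$$\sqrt M\,e^{-\Theta(\sqrt{\log M})},$$

so that the fourth direction saves more than any power of $\log M$.

By Theorem 5.1, no bounded number of directions brings the count down to $M^{0.49}$ for large $M$, even if the directions depend on $M$. The number of directions required for this is $\Theta(\log\log M)$.

We have not optimized the constants. We also make no claim about stability under noise or about the cost of reconstruction.

## References

[1] D. Conlon and J. Lim: Sums of transcendental dilates. *Bulletin of the London Mathematical Society* **55**, 2023. arXiv:2212.10128.

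[2] B. Diederichs and A. Iske: Parameter estimation for exponential sums from sparse frequency projections. *Hamburger Beiträge zur Angewandten Mathematik* 2016-05, 2016.

[3] B. Diederichs, M.N. Kolountzakis, and E. Papageorgiou: How many Fourier coefficients are needed? *Monatshefte für Mathematik* **200**, 2023. arXiv:2107.10348.

[4] B. Green, F. Manners, and T. Tao: Sumsets and entropy revisited. *Random Structures & Algorithms* **66**, 2025. Numbering as in arXiv:2306.13403.

[5] S. Konyagin and I. Łaba: Distance sets of well-distributed planar sets for polygonal norms. *Israel Journal of Mathematics* **152**, 2006, 157–179.

[6] L.H. Loomis and H. Whitney: An inequality related to the isoperimetric inequality. *Bulletin of the American Mathematical Society* **55**, 1949, 961–962.

[7] J. Matoušek, A. Přívětivý, and P. Škovroň: How many points can be reconstructed from $k$ projections? *SIAM Journal on Discrete Mathematics* **22**, 2008, 1605–1623.

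[8] G. Plonka and M. Wischerhoff: How many Fourier samples are needed for real function reconstruction? *Journal of Applied Mathematics and Computing* **42**, 2013, 117–137.

[9] D. Potts and M. Tasche: Parameter estimation for multivariate exponential sums. *Electronic Transactions on Numerical Analysis* **40**, 2013, 204–224.

[10] T. Sauer: Prony's method in several variables: symbolic solutions by universal interpolation. *Journal of Symbolic Computation* **84**, 2018, 95–112.

[11] T. Tao: Sumset and inverse sumset theory for Shannon entropy. *Combinatorics, Probability and Computing* **19**, 2010, 603–639.
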